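\documentclass[a4paper,12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title[Higher order concentration for normalized sums]{Higher order concentration and a spectral limit theorem for normalized sums under a Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be the normalized sum of $N$ i.i.d.\ isotropic random vectors in $\R^n$ satisfying a Poincar\'e inequality with constant $\sigma^2$. We show that for every $1$-Lipschitz function $f$, every $d \in \mathbb{N}$ and every $t \ge 1$, there is a polynomial $p$ of degree less than $d$ such that $|f(S) - p(S)| \le Ct(d^{-1/2} + \sigma N^{-1/2})$ with probability at least $1 - e^{-t}$. Here $C$ is an absolute constant. The corresponding $L^2$-inequality holds with the exact Gaussian leading term. As a consequence, the inverse square roots of all nontrivial variational eigenvalues of the law of $S$ are within $C\sigma/\sqrt{N}$ of their Gaussian values. This rate is optimal and does not depend on the dimension.
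\end{abstract}


\maketitle

\section{Introduction}

This note is about the concentration of a function $f$ around a polynomial of degree $d-1$, which takes the place of the mean. For measures satisfying a Poincar\'e inequality, F.~G\"otze and H.~Sambale \cite{G-S} proved exponential bounds for the remainders of such stochastic expansions in terms of the derivatives of $f$ up to order $d$. For the standard Gaussian measure $\gamma_n$ on $\R^n$, one derivative is already enough to obtain a small remainder. Writing $\cP_d$ for the space of polynomials of degree at most $d$, the Hermite expansion gives
\begin{equation}\label{Gauss}
\inf_{p \in \cP_{d-1}} \lVert f - p \rVert_{L^2(\gamma_n)} \le \frac{1}{\sqrt{d}}\, \lVert \nabla f \rVert_{L^2(\gamma_n)}.
\end{equation}
A Poincar\'e inequality alone implies no such gain in $d$. Our aim is to show that averaging restores it. For normalized sums of $N$ independent copies of an isotropic vector, \eqref{Gauss} holds up to an error of order $N^{-1/2}$, uniformly in the dimension and in the degree, and there are accompanying exponential deviation bounds.

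Earlier higher order concentration results, such as those of R.~Adamczak and P.~Wolff \cite{A-W} and of S.\,G.~Bobkov, F.~G\"otze and H.~Sambale \cite{B-G-S}, likewise rely on higher derivatives or differences. An improved Poincar\'e inequality for functions with centered gradient is due to D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey \cite{CE-F-M} in the strongly log-concave case. For that class of measures, polynomial approximation at the Gaussian rate was obtained very recently in \cite{PA}. For the two-sided exponential law, approximation is much slower, see P.~Bizeul and B.~Klartag \cite{B-K}.

Concerning normalized sums, O.~Johnson \cite{J} showed that the Poincar\'e constant tends to $1$ at rate $1/N$ in dimension one, assuming finite Fisher information. T.~Courtade \cite{C} proved a dimension-free stability estimate which yields convergence at a logarithmic rate. Both results concern the first eigenvalue. Bounds on the distance to $\gamma_n$ under a Poincar\'e inequality, as in \cite{C-F-P, F}, necessarily grow with $n$.

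Let us fix the setting. Throughout, $X, X_1, \ldots, X_N$ are i.i.d.\ random vectors in $\R^n$ which are \emph{isotropic}, i.\,e.\ have mean zero and identity covariance matrix. We assume that their law $\mu$ satisfies the \emph{Poincar\'e inequality}
\begin{equation}\label{PI}
\Var_\mu(f) \le \sigma^2 \int |\nabla f|^2 \, d\mu
\end{equation}
for all bounded smooth $f$. Isotropy forces $\sigma \ge 1$. We do not assume that $\mu$ has a density. Put
$$
S = \frac{X_1 + \ldots + X_N}{\sqrt{N}},
$$
and let $\mu_N$ be the law of $S$. The letters $c, C, C_1, \ldots$ denote positive absolute constants.

Our first result is the following.

\begin{theorem}\label{tails}
Let $\mu$ be isotropic and satisfy \eqref{PI}, and let $f \colon \R^n \to \R$ be $1$-Lipschitz. For all $d, N \in \mathbb{N}$ and $t \ge 1$, there is a polynomial $p \in \cP_{d-1}$ such that
$$
\mu_N \Big( |f - p| > C t \Big( \frac{1}{\sqrt{d}} + \frac{\sigma}{\sqrt{N}} \Big) \Big) \le e^{-t}.
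$$
\end{theorem}

For $d = N = 1$, this is the exponential concentration of M.~Gromov and V.~Milman \cite{G-M}. The scale of the remainder decreases as the order of the expansion grows, until $d$ reaches $N/\sigma^2$. Note that $p$ is allowed to depend on the level $t$.

In $L^2$, one may use the orthogonal projection onto $\cP_{d-1}$, and we recover the constant in \eqref{Gauss}. Given a probability measure $\nu$, let $H^1(\nu)$ be the space of $\mathcal{C}^1$-functions $f$ with $f, |\nabla f| \in L^2(\nu)$.

\begin{theorem}\label{L2}
Let $\mu$ be isotropic and satisfy \eqref{PI}, and let $d, N \in \mathbb{N}$. Then, for all $f \in H^1(\mu_N)$,
\begin{equation}\label{Jackson}
\inf_{p \in \cP_{d-1}} \lVert f - p \rVert_{L^2(\mu_N)} \le \Big( \frac{1}{\sqrt{d}} + \frac{C\sigma}{\sqrt{N}} \Big) \lVert \nabla f \rVert_{L^2(\mu_N)}.
\end{equation}
Conversely, for all $q \in \cP_d$,
\begin{equation}\label{Bernstein}
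\lVert q \rVert_{L^2(\mu_N)} \ge \Big( \frac{1}{\sqrt{d}} - \frac{2\sigma}{\sqrt{N}} \Big) \lVert \nabla q \rVert_{L^2(\mu_N)}.
\end{equation}
\end{theorem}

Together, these inequalities determine the variational spectrum of $\mu_N$ up to a small error. Define
$$
\lambda_k(\nu) = \inf_{V} \sup_{f \in V \setminus \{0\}} \frac{\int |\nabla f|^2 \, d\nu}{\int f^2 \, d\nu}, \qquad k = 0, 1, \ldots,
$$
where $V$ runs over the $(k+1)$-dimensional subspaces of $H^1(\nu)$ which embed injectively into $L^2(\nu)$. If $\nu$ has a smooth density $e^{-\psi}$, these are the min-max values of the operator $-\Delta + \langle \nabla \psi, \nabla \rangle$. In particular, $\lambda_k(\gamma_n) = d$ for $\dim \cP_{d-1} \le k < \dim \cP_d$.

\begin{theorem}\label{spectrum}
Let $\mu$ be isotropic and satisfy \eqref{PI}. Then, for all $N \in \mathbb{N}$,
$$
\sup_{k \ge 1} \Big| \frac{1}{\sqrt{\lambda_k(\mu_N)}} - \frac{1}{\sqrt{\lambda_k(\gamma_n)}} \Big| \le \frac{C\sigma}{\sqrt{N}}.
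$$
\end{theorem}

This is a bound of Berry--Esseen type for all eigenvalues at once, counted with multiplicity. It does not require $\mu_N$ to be close to $\gamma_n$. For example, if $\mu$ is the $n$-th power of a fixed non-Gaussian law and $N$ is fixed, then $\mu_N$ and $\gamma_n$ become mutually singular as $n \to \infty$.

For the first eigenvalue, the rate is faster and the constant is explicit.

\begin{proposition}\label{gap}
Let $\mu$ be isotropic and satisfy \eqref{PI}. Then $\mu_N$ satisfies a Poincar\'e inequality with constant $1 + 2\sigma^2/N$.
\end{proposition}

The order $1/N$ cannot be improved. Indeed, if $n = 1$ and $\E X^3 = \alpha$, the test function $x + \alpha x^2/(4\sqrt{N})$ shows that the constant is at least $1 + \alpha^2/(4N + \alpha^2)$. The error term in \eqref{Jackson} and in Theorem \ref{spectrum} is optimal as well, in both $\sigma$ and $N$:

\begin{proposition}\label{optimal}
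For every $\sigma \ge 2$, there is an isotropic measure $\mu$ on $\R$ satisfying \eqref{PI} such that $\lambda_k(\mu_N)^{-1/2} \ge \sigma/\sqrt{N}$ for all $k, N \in \mathbb{N}$. For this measure, the factor in \eqref{Jackson} cannot be replaced by a number smaller than $\sigma/\sqrt{N}$, whatever the value of $d$.
\end{proposition}

For $N = 1$, this says that subtracting polynomials need not improve \eqref{PI} at all.

The proofs compare two notions of order for $f(S)$: the polynomial degree in $S$, and the level in the Hoeffding decomposition with respect to $X_1, \ldots, X_N$. High Hoeffding levels are easily controlled by $\nabla f$. The main step is to show that a function orthogonal to $\cP_{d-1}$ has little mass at low Hoeffding levels, for $d$ as large as $cN/\sigma^2$. We do this by passing from one notion of order to the other, one summand at a time.

\subsection*{Outline}
Section 2 contains the proofs. In Section 3, we apply the results to log-concave measures, indicator functions, smooth functions with centered derivatives, and linear eigenvalue statistics.

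\section{Proofs}

We write $\eps = \sigma/\sqrt{N}$. For a vector- or tensor-valued random variable $U$, we set $\lVert U \rVert = (\E |U|^2)^{1/2}$, where $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm. Functions on $\R^n$ are evaluated at $S$ unless another argument is indicated.

Recall from \cite{G-S}, Lemma 2.2, that if $Z$ satisfies a Poincar\'e inequality with constant $s^2$ and $g$ is $1$-Lipschitz, then
\begin{equation}\label{moments}
(\E |g(Z) - \E g(Z)|^r)^{1/r} \le sr/\sqrt{2}, \qquad r \ge 2.
\end{equation}
In particular, $X$ has a finite exponential moment. By truncation, \eqref{PI} extends to the class $\cA$ of smooth functions which, together with all their derivatives, grow at most polynomially. Cutting off and mollifying shows that $\cA$ is dense in $H^1(\mu_N)$. We may therefore work in $\cA$, where differentiation under the integral sign is allowed.

We begin with a single summand.

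\begin{lemma}\label{one}
Let $g \in \cA$, possibly vector-valued, and put $D = \lVert \nabla g(X) - \E \nabla g(X) \rVert$. Then
\begin{align}
\big|\, \lVert g(X) - \E g(X) \rVert - |\E \nabla g(X)| \,\big| &\le \sigma D, \label{oneA}\\
\lVert g(X) - \E g(X) \rVert &\le |\E [X \otimes g(X)]| + \sigma D. \label{oneB}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{PI}, the function $g - \E g(X)$ is within $L^2(\mu)$-distance $\sigma D$ of the linear function with gradient $\E \nabla g(X)$. By isotropy, the latter has norm $|\E \nabla g(X)|$, which gives \eqref{oneA}. The orthogonal projection of $g - \E g(X)$ onto the linear functions is at least as close, and it has norm $|\E [X \otimes g(X)]|$. This gives \eqref{oneB}.
\end{proof}

Let $\E_i$ denote integration with respect to $X_i$, and put $\Delta_i = \mathrm{Id} - \E_i$. The Hoeffding decomposition of a square integrable function $F$ of $X_1, \ldots, X_N$ is the orthogonal sum
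$$
F = \sum_{I \subset [N]} F_I, \qquad F_I = \prod_{i \in I} \Delta_i \prod_{i \notin I} \E_i \, F,
$$
where $[k] = \{1, \ldots, k\}$. If $F$ is a polynomial of degree at most $d$, then $F_I = 0$ for $|I| > d$. Given $f \in \cA$, we always write $F = f(S)$ and $G = \nabla f(S)$, and we set
$$
a_k^2 = \binom{N}{k} \lVert F_{[k]} \rVert^2, \qquad b_k^2 = \binom{N}{k} \lVert G_{[k]} \rVert^2, \qquad 0 \le k \le N.
$$
By symmetry, $\sum_k a_k^2 = \lVert f \rVert^2$ and $\sum_k b_k^2 = \lVert \nabla f \rVert^2$. Projections of this kind were applied to functions of sums in \cite{D-K-S}, and in combination with a Poincar\'e inequality in \cite{J-B, J, C}.

\begin{lemma}\label{levels}
For $f \in \cA$, possibly vector-valued, and $1 \le k \le N$,
$$
\Big| a_k - \sqrt{\frac{N-k+1}{Nk}}\; b_{k-1} \Big| \le \eps b_k.
$$
In particular,
\begin{equation}\label{upper}
a_k \le k^{-1/2}\, b_{k-1} + \eps b_k.
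\end{equation}
\end{lemma}

\begin{proof}
As a function of $X_k$, the component $F_{[k]}$ is centered and has gradient
$$
N^{-1/2} \Delta_1 \cdots \Delta_{k-1} \E_{k+1} \cdots \E_N \, G = N^{-1/2} (G_{[k-1]} + G_{[k]}).
$$
Here $G_{[k-1]}$ does not depend on $X_k$, while $\E_k G_{[k]} = 0$. Applying \eqref{oneA} in the variable $X_k$ and then the triangle inequality in $L^2$, we get
$$
\big|\, \lVert F_{[k]} \rVert - N^{-1/2} \lVert G_{[k-1]} \rVert \,\big| \le \eps \lVert G_{[k]} \rVert.
$$
It remains to multiply by $\binom{N}{k}^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gap} and of \eqref{Bernstein}]
We use \eqref{upper} and the inequality $(x+y)^2 \le (1+\theta)x^2 + (1+1/\theta)y^2$ with $\theta = 2\eps^2$. This gives
$$
\Var_{\mu_N}(f) = \sum_{k=1}^N a_k^2 \le (1 + 2\eps^2) \sum_{k=1}^N \Big( \frac{b_{k-1}^2}{k} + \frac{b_k^2}{2} \Big) \le (1 + 2\eps^2) \lVert \nabla f \rVert^2.
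$$

Inequality \eqref{Bernstein} is trivial for $d > N$, so let $d \le N$ and $f \in \cP_d$. Then $b_k = 0$ for $k \ge d$. For $k \le d$, the square root in Lemma \ref{levels} is at least $(1/d - 1/N)^{1/2} \ge d^{-1/2} - \eps$. Taking $\ell^2$-norms over $k = 1, \ldots, d$ yields $(d^{-1/2} - \eps) \lVert \nabla f \rVert \le \lVert f \rVert + \eps \lVert \nabla f \rVert$.
\end{proof}

If $2\eps\sqrt{d} < 1$, then $\cP_d$ embeds injectively into $L^2(\mu_N)$. Indeed, if $\lVert q \rVert = 0$, repeated use of \eqref{Bernstein} shows that all derivatives of $q$ vanish $\mu_N$-a.\,e., so that $q = 0$.

Next we need a way to produce polynomials in the partial sums
$$
Z_k = N^{-1/2}(X_{k+1} + \ldots + X_N), \qquad Z_0 = S.
$$
Let $\Lambda(\theta) = \log \E e^{\langle \theta, X \rangle}$ for small $\theta \in \R^n$. The Appell polynomials $A_r$ of $\mu$, with values in the symmetric $r$-tensors, are defined by
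$$
e^{\langle \theta, x \rangle - \Lambda(\theta)} = \sum_{r \ge 0} \langle A_r(x), \theta^{\otimes r} \rangle.
$$
We have $A_1(x) = x$ and $\E A_r(X) = 0$ for $r \ge 1$. Moreover, $\partial_i \langle A_r, T \rangle = \langle A_{r-1}, T(e_i, \cdot) \rangle$ for every symmetric tensor $T$. Iterating \eqref{PI}, as in the proof of Theorem 1.2 in \cite{G-S}, we obtain
\begin{equation}\label{Appell}
\lVert \langle A_{r+1}(X), T \rangle \rVert \le \sigma^r |T|, \qquad r \ge 0.
\end{equation}
This holds for all $(r+1)$-tensors $T$, since symmetrization does not increase $|T|$. For a polynomial map $q \colon \R^n \to \R^n$, let $q^{(r)}$ be the $(r+1)$-tensor of its $r$-th derivatives, and define
$$
W_q(x,z) = \sum_{r \ge 0} (r+1) N^{-r/2} \langle A_{r+1}(x), q^{(r)}(z) \rangle.
$$
This is a finite sum with first term $\langle x, q(z) \rangle$.

\begin{lemma}\label{symm}
If $q$ has degree at most $j$ and $1 \le k \le N$, then
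$$
\sum_{i=k}^N W_q(X_i, Z_{k-1} - X_i/\sqrt{N})
$$
is a polynomial of degree at most $j+1$ in $Z_{k-1}$, which depends linearly on $q$.
\end{lemma}

\begin{proof}
Fix $v \in \R^n$ and insert $q(z) = v e^{\langle \theta, z \rangle}$, regarded as a power series in $\theta$. Put $\theta' = \theta/\sqrt{N}$. Differentiating the generating function in the direction $v$, we find
$$
W_q(x,z) = e^{\langle \theta, z \rangle + \langle \theta', x \rangle - \Lambda(\theta')} \, \langle v, x - \nabla \Lambda(\theta') \rangle.
$$
Hence the sum in question equals
$$
e^{\langle \theta, Z_{k-1} \rangle - \Lambda(\theta')} \, \big\langle v, \sqrt{N} Z_{k-1} - (N-k+1) \nabla \Lambda(\theta') \big\rangle.
$$
Comparing the coefficients of $\theta^\alpha$ proves the claim for $q(z) = v z^\alpha$. The general case follows by linearity.
\end{proof}

We now introduce the spaces which link polynomial degree and Hoeffding level. In the next two lemmas, $d \in \mathbb{N}$ is such that
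\begin{equation}\label{small}
\eta := \eps \sqrt{d} \le 10^{-3}.
\end{equation}
In particular, $d \le N/2$. For $k \le d$, we may apply \eqref{Bernstein} to $N - k \ge N/2$ summands. After rescaling, this gives
\begin{equation}\label{Bk}
\lVert \nabla q(Z_k) \rVert \le \frac{\sqrt{2d}}{1 - 2\sqrt{2}\,\eta} \lVert q(Z_k) \rVert \le 2\sqrt{d}\, \lVert q(Z_k) \rVert, \qquad q \in \cP_d.
\end{equation}

Let $\Pi_{k,j}$ be the orthogonal projection onto $\{q(Z_k) \colon q \in \cP_j\}$, acting in the variables $X_{k+1}, \ldots, X_N$ only. For $0 \le k \le m \le d$, put
$$
Q_{k,m} = \Delta_1 \cdots \Delta_k \, \Pi_{k,m-k}, \qquad c_{k,m}^2 = \binom{m}{k} \Big/ \binom{N}{k}.
$$
Then $Q_{k,m}$ is an orthogonal projection. Its range $\cV_{k,m}$ consists of the polynomials of degree at most $m-k$ in $Z_k$ whose coefficients are $L^2$-functions of $X_1, \ldots, X_k$, centered in each variable. The Hoeffding components of such functions are indexed by sets $I \supset [k]$ with $|I| \le m$. Therefore
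$$
\lVert Q_{k,m} F \rVert^2 \le \sum_{l=k}^m \frac{\binom{N-k}{l-k}}{\binom{N}{l}}\, a_l^2 = \sum_{l=k}^m \frac{\binom{l}{k}}{\binom{N}{k}}\, a_l^2 \le c_{k,m}^2 \lVert f \rVert^2,
$$
and similarly for $G$. Define
$$
u_{k,m} = \frac{\lVert Q_{k,m} F \rVert}{c_{k,m}}, \qquad v_{k,m} = \frac{\lVert Q_{k,m} G \rVert}{c_{k,m}}, \qquad y_{k,m} = u_{k,m} + 2\eps v_{k,m}.
$$
We have just seen that
\begin{equation}\label{apriori}
y_{k,m} \le Y := \lVert f \rVert + 2\eps \lVert \nabla f \rVert.
\end{equation}
If $\pi_m$ denotes the orthogonal projection onto $\cP_m$ in $L^2(\mu_N)$, then
$$
u_{0,m} = \lVert \pi_m f \rVert, \qquad v_{0,m} = \lVert \pi_m \nabla f \rVert, \qquad u_{m,m} = a_m.
$$

\begin{lemma}\label{recursion}
Assume \eqref{small}. For $f \in \cA$ and $1 \le k \le m \le d$,
\begin{align}
v_{k-1,m-1} &\le \sqrt{2d}\; y_{k,m}, \label{R1}\\
(1 - 5\eta)\, u_{k,m} &\le (1 + 5\eta)\, u_{k-1,m} + \eps v_{k,m}. \label{R2}
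\end{align}
\end{lemma}

\begin{proof}
Put $j = m-k$ and $M = N-k+1$, and note that
\begin{equation}\label{ratios}
\frac{c_{k,m}^2}{c_{k-1,m-1}^2} = \frac{m}{M} \le \frac{2d}{N}, \qquad \frac{c_{k,m}^2}{c_{k-1,m}^2} = \frac{j+1}{M}.
\end{equation}
Let $U = Q_{k,m} F$ and $P = \Delta_1 \cdots \Delta_{k-1} \Pi_{k,j}$. As a function of $X_k$, $U$ is centered and has gradient $N^{-1/2} PG$, where $PG = \E_k PG + Q_{k,m} G$. Hence \eqref{oneA} yields
$$
\lVert \E_k PG \rVert \le \sqrt{N} \lVert U \rVert + \sigma \lVert Q_{k,m} G \rVert.
$$
For fixed $X_k$, a polynomial of degree at most $j$ in $Z_{k-1}$ is a polynomial of degree at most $j$ in $Z_k$. Thus $\cV_{k-1,m-1}$ is contained in the range of the projection $P$. As $\sigma \ge 1$, it follows that
$$
\lVert Q_{k-1,m-1} G \rVert \le \lVert PG \rVert \le \sqrt{N} \big( \lVert U \rVert + 2\eps \lVert Q_{k,m} G \rVert \big).
$$
By \eqref{ratios}, this proves \eqref{R1}.

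To prove \eqref{R2}, write $\E_k [X_k U] = q(Z_k)$. Here $q$ is a polynomial map of degree at most $j$ whose coefficients are functions of $X_1, \ldots, X_{k-1}$, centered in each variable. Put $\ell = \lVert q(Z_k) \rVert$. By \eqref{oneB},
\begin{equation}\label{Ul}
\lVert U \rVert \le \ell + \eps \lVert Q_{k,m} G \rVert.
\end{equation}
The function $W = W_q(X_k, Z_k)$ belongs to $\cV_{k,m}$. Write $W = \langle X_k, q(Z_k) \rangle + R$, where the first term has norm $\ell$. Using \eqref{Appell} and \eqref{Bk} conditionally, we get
$$
\lVert R \rVert \le \sum_{r \ge 1} (r+1) (2\eta)^r \, \ell \le 5\eta \ell.
$$
Consequently,
\begin{equation}\label{lsquare}
\ell^2 = \E \big[ U \langle X_k, q(Z_k) \rangle \big] = \E [FW] - \E [UR] \le \E [FW] + 5\eta \ell \lVert U \rVert.
\end{equation}

Let $\overline{W}$ be the average of $W$ over all permutations of $X_k, \ldots, X_N$. This is $1/M$ times the sum in Lemma \ref{symm}, so $\overline{W} \in \cV_{k-1,m}$. As a function of $X_k, \ldots, X_N$, it is a symmetric polynomial of degree at most $j+1$. Hence
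$$
M \lVert \Delta_k \overline{W} \rVert^2 = \sum_{i=k}^N \lVert \Delta_i \overline{W} \rVert^2 \le (j+1) \lVert \overline{W} \rVert^2.
$$
Since $\lVert \overline{W} \rVert^2 = \E [W \overline{W}] = \E [W \Delta_k \overline{W}]$, we obtain $\lVert \overline{W} \rVert \le \sqrt{(j+1)/M}\, \lVert W \rVert$. By the symmetry of $F$,
$$
\E [FW] = \E [F \overline{W}] \le \sqrt{\frac{j+1}{M}}\, (1 + 5\eta)\, \ell\, \lVert Q_{k-1,m} F \rVert.
$$
Together with \eqref{lsquare} and \eqref{ratios}, this gives
$$
\ell \le (1 + 5\eta)\, c_{k,m} u_{k-1,m} + 5\eta \lVert U \rVert.
$$
Inserting this bound into \eqref{Ul} proves \eqref{R2}.
\end{proof}

Solving the recursion leads to the key lemma. Its second assertion says that the gradients of orthogonal polynomials of different degrees are almost orthogonal, with an error which decays geometrically in the difference of the degrees.

\begin{lemma}\label{key}
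Assume \eqref{small}, and let $f \in \cA$ be orthogonal to $\cP_{d-1}$ in $L^2(\mu_N)$. Then
\begin{equation}\label{keyA}
\lVert f \rVert \le \frac{1 + \eta}{\sqrt{d\,(1 - 400\eta)}}\, \lVert \nabla f \rVert \le \frac{2}{\sqrt{d}}\, \lVert \nabla f \rVert.
\end{equation}
Moreover, for all $l < d$ and $q \in \cP_l$,
\begin{equation}\label{keyB}
|\E \langle \nabla f, \nabla q \rangle| \le (100\eta)^{d-l}\, \lVert \nabla f \rVert \, \lVert \nabla q \rVert.
\end{equation}
\end{lemma}

\begin{proof}
For $1 \le k \le m < d$, we apply \eqref{R2} and then \eqref{R1} to get
\begin{equation}\label{walk}
y_{k,m} \le (1 + 11\eta)\, u_{k-1,m} + 3.1\, \eps v_{k,m} \le (1 + 11\eta)\, u_{k-1,m} + 5\eta\, y_{k+1,m+1}.
\end{equation}
Let $1 \le w \le 1/(100\eta)$ and $z = 1 + 20\eta w$. We claim that
\begin{equation}\label{solution}
y_{k,m} \le Y w^{m-d} (z^k - 1), \qquad 1 \le k \le m < d.
\end{equation}
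We use downward induction on $m$ and, for fixed $m$, upward induction on $k$. We have $u_{k-1,m} \le Y w^{m-d}(z^{k-1} - 1)$, by induction if $k \ge 2$ and because $\pi_m f = 0$ if $k = 1$. We also have $y_{k+1,m+1} \le Y w^{m+1-d} z^{k+1}$, by induction if $m + 1 < d$ and by \eqref{apriori} if $m + 1 = d$. Thus \eqref{walk} gives
$$
y_{k,m} \le Y w^{m-d} \big( z^{k-1} (1 + 11\eta + 5\eta w z^2) - 1 \big).
$$
As $z \le 1.2$, we have $1 + 11\eta + 5\eta w z^2 \le z$, and \eqref{solution} follows.

In proving \eqref{keyA}, we may assume that $2\eps \lVert \nabla f \rVert \le \lVert f \rVert$, since $2\eps \le d^{-1/2}$. Then $Y \le 2\lVert f \rVert$. Put $s = 40\eta d$. We have $a_0 = 0$, and \eqref{solution} with $w = 2$ and $k = m$ yields
$$
a_{d-i}^2 \le 4^{1-i} (e^s - 1)^2 \lVert f \rVert^2, \qquad 1 \le i \le d.
$$
If $s \le 1$, it follows that $\sum_i i\, a_{d-i}^2 \le 8 s^2 \lVert f \rVert^2$. If $s > 1$, we use $e^{2s} \le 4^{2s}$ to get
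$$
\sum_i i\, a_{d-i}^2 \le \Big( 2s + 4 \sum_{i > 2s} (i - 2s)\, 4^{-(i-2s)} \Big) \lVert f \rVert^2 \le (2s + 8) \lVert f \rVert^2.
$$
In both cases the sum is at most $10 s \lVert f \rVert^2$, so that
$$
\sum_{m=0}^N \min(m,d)\, a_m^2 = d \lVert f \rVert^2 - \sum_{i=1}^d i\, a_{d-i}^2 \ge d\,(1 - 400\eta) \lVert f \rVert^2.
$$
On the other hand, $\sqrt{\min(m,d)}\, a_m \le b_{m-1} + \eta b_m$ for $m \ge 1$ by \eqref{upper}. Hence the left-hand side is at most $(1+\eta)^2 \lVert \nabla f \rVert^2$. This proves \eqref{keyA}.

Inequality \eqref{keyB} is trivial for $l = 0$. For $l \ge 1$, its left-hand side is at most $v_{0,l-1} \lVert \nabla q \rVert$. By \eqref{R1} and \eqref{solution} with $w = 1/(100\eta)$,
$$
v_{0,l-1} \le \sqrt{2d}\; y_{1,l} \le \frac{\sqrt{2d}}{5}\, Y (100\eta)^{d-l}.
$$
Finally, $Y \le 3 d^{-1/2} \lVert \nabla f \rVert$ by \eqref{keyA}, and $3\sqrt{2} < 5$.
\end{proof}

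\begin{proof}[Proof of Theorem \ref{L2}]
It remains to prove \eqref{Jackson} for $f \in \cA$. First assume \eqref{small}, and put $q = \pi_{d-1} f$ and $f^\perp = f - q$. By \eqref{keyB},
\begin{equation}\label{stable}
\begin{split}
\lVert \nabla f \rVert^2 &\ge \lVert \nabla f^\perp \rVert^2 - 200\eta \lVert \nabla f^\perp \rVert \lVert \nabla q \rVert + \lVert \nabla q \rVert^2\\
&\ge \big(1 - (100\eta)^2\big) \lVert \nabla f^\perp \rVert^2.
\end{split}
\end{equation}
Combining this with \eqref{keyA}, we obtain $\lVert f^\perp \rVert \le d^{-1/2} (1 + C\eta) \lVert \nabla f \rVert$, which is \eqref{Jackson}.

Now suppose that \eqref{small} fails. If $\eps \le 10^{-3}$, we apply the previous case to $d_0 = \lfloor 10^{-6} \eps^{-2} \rfloor < d$, noting that $d_0^{-1/2} \le C\eps$. If $\eps > 10^{-3}$, we use Proposition \ref{gap} and $(1 + 2\eps^2)^{1/2} \le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spectrum}]
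Let $\dim \cP_{d-1} \le k < \dim \cP_d$, so that $\lambda_k(\gamma_n) = d$. Every admissible $(k+1)$-dimensional space $V$ contains a nonzero function orthogonal to $\cP_{d-1}$. Hence \eqref{Jackson} gives $\lambda_k(\mu_N)^{-1/2} \le d^{-1/2} + C\eps$.

The lower bound $\lambda_k(\mu_N)^{-1/2} \ge d^{-1/2} - 2\eps$ is trivial unless $2\eps\sqrt{d} < 1$. In that case, any $(k+1)$-dimensional subspace of $\cP_d$ is admissible, and the bound follows from \eqref{Bernstein}.
\end{proof}

We turn to the deviation bound. The usual passage from a Poincar\'e inequality to exponential tails applies the inequality to a function of $f - p$, and this destroys orthogonality to polynomials. We therefore choose $p$ by a convex minimization whose Euler--Lagrange equation supplies approximate orthogonality. Exponential weights in the degree, in the spirit of J.\,M.~Combes and L.~Thomas \cite{C-T}, absorb the errors in \eqref{keyB}.

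\begin{proof}[Proof of Theorem \ref{tails}]
Mollifying $f$ changes it by an arbitrarily small amount in the uniform norm. So we may assume that $f \in \cA$, $|\nabla f| \le 1$ and $\E f = 0$.

\emph{Step 1: Large $t$.} We first show that
\begin{equation}\label{twolevel}
\mu_N \big( |f| > C(\sqrt{t} + \eps t) \big) \le e^{-t}, \qquad t \ge 1,
\end{equation}
which is a two-level bound of the type studied in \cite{B-L}. Let $L = \min(N, \lceil \sigma^2 \rceil)$, and split $[N]$ into blocks with sizes $L_b \in [L, 2L]$. By Proposition \ref{gap}, the contribution of the $b$-th block to $S$ satisfies a Poincar\'e inequality with constant $s_b^2 = (L_b + 2\sigma^2)/N$. We have $s_b^2 \le 6\eps^2$ and $\sum_b s_b^2 \le 3 + 2\eps^2$.

Expanding the exponential, \eqref{moments} implies $\E e^{\lambda (g(Z) - \E g(Z))} \le e^{8\lambda^2 s^2}$ for $|\lambda| s \le 1/4$. We apply this to the martingale differences of $f(S)$ with respect to the blocks and get
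$$
\E e^{\lambda f} \le \exp \big( 8(3 + 2\eps^2)\lambda^2 \big), \qquad |\lambda| \le 1/(10\eps).
$$
Markov's inequality with $|\lambda| = \min(\sqrt{t}, 1/(10\eps))$ gives \eqref{twolevel}.

If $\eps > 10^{-3}$, then \eqref{twolevel} proves the theorem with $p = 0$. Otherwise, replacing $d$ by $\min(d, d_0)$ as above, we may assume \eqref{small}. Then \eqref{twolevel} also settles the case $t > cd$, for any fixed $c > 0$. From now on, let $1 \le t \le cd$, where $c$ is a small constant to be chosen at the end.

\emph{Step 2: Choice of the polynomial.} Let $\varphi(x) = \int_{-\infty}^x \log(1 + e^y)\, dy$. Then
\begin{equation}\label{phi}
0 \le \varphi'' \le \varphi' \le \varphi, \qquad \tfrac12 (\varphi')^2 \le \varphi \le \varphi' + \tfrac12 (\varphi')^2.
\end{equation}
Indeed, the bounds $y/(1+y) \le \log(1+y) \le y$ give $\varphi'' \le \varphi' \le \varphi''(1 + \varphi')$, and the rest follows by integration, using $\varphi'' \le 1$. For $r \ge 0$, put
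$$
\Phi_r(x) = \varphi(x - r) + \varphi(-x - r).
$$
We have $0 \le \Phi_r'' \le \Phi_0'' = 1$ and $\frac12 (|x| - r)_+^2 \le \Phi_r(x) \le 2\varphi(0) + \frac12 x^2$.

Let $g = \sqrt{d}\, f$. Then $|\nabla g|^2 \le d$, and $\lVert g \rVert^2 \le 2d$ by Proposition \ref{gap}. Every $p \in \cP_{d-1}$ has an orthogonal decomposition $p = \sum_{j < d} p_j$ with $p_j = (\pi_j - \pi_{j-1}) p$, where $\pi_{-1} = 0$. Set $\omega_j = 2^{j - d/2}$ and
$$
J(r) = \min_{p \in \cP_{d-1}} \Big\{ \E\, \Phi_r(g - p) + \frac12 \sum_{j < d} \omega_j \lVert p_j \rVert^2 \Big\}.
$$
Fix $0 \le r \le d$, and let $p$ be the minimizer. Comparison with the zero polynomial gives $J(r) \le Cd$, and hence
\begin{equation}\label{pbound}
\lVert p \rVert \le \lVert g \rVert + r + \sqrt{2J(r)} \le Cd.
\end{equation}
Define
$$
h_\pm = \varphi'(\pm(g - p) - r), \qquad h = h_+ - h_- = \Phi_r'(g - p), \qquad D = \E (h_+ + h_-).
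$$
Note that $h \in \cA$. The minimality of $p$ means that
\begin{equation}\label{EL}
h = \sum_{j < d} \omega_j p_j + h^\perp, \qquad h^\perp \perp \cP_{d-1}.
\end{equation}
The functional being minimized is jointly convex in $(r,p)$, so $J$ is convex. Keeping $p$ fixed and varying $r$ gives a smooth function which touches $J$ from above. Therefore $J$ is differentiable on $(0,d)$, with $J'(r) = -D$.

\emph{Step 3: An energy estimate.} We have $\nabla h = \Phi_r''(g - p)(\nabla g - \nabla p)$. Put
$$
A = \E \big[ \Phi_r''(g - p) |\nabla g - \nabla p|^2 \big] \ge \lVert \nabla h \rVert^2.
$$
By \eqref{phi}, $\E\, \Phi_r''(g - p) \le D$. Thus the Cauchy--Schwarz inequality gives
$$
A + \E \langle \nabla h, \nabla p \rangle = \E \langle \nabla h, \nabla g \rangle \le \sqrt{A\, d D} \le \frac{A + dD}{2},
$$
and so
\begin{equation}\label{energy}
\lVert \nabla h \rVert^2 + 2\, \E \langle \nabla h, \nabla p \rangle \le dD.
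\end{equation}

To estimate the second term, let $x_j = \sqrt{\omega_j}\, \lVert \nabla p_j \rVert$ and $B = \sum_{j<d} x_j^2$. Lemma \ref{key} applies to every degree up to $d$, and $100\eta \le 1/10$. Hence
$$
\sum_{j,l < d} \omega_j\, \E \langle \nabla p_j, \nabla p_l \rangle \ge B - \sum_{j \ne l} \Big( \frac{\sqrt{2}}{10} \Big)^{|j-l|} x_j x_l \ge \frac{B}{2}.
$$
Similarly, we have $\omega_l^{-1/2} \le 2^{(d-l)/2}$, and $\lVert \nabla h^\perp \rVert \le 2 \lVert \nabla h \rVert$ by \eqref{stable}. It follows that
$$
|\E \langle \nabla h^\perp, \nabla p \rangle| \le \lVert \nabla h^\perp \rVert \sum_{l < d} \Big( \frac{\sqrt{2}}{10} \Big)^{d-l} x_l \le \frac{2}{7} \lVert \nabla h \rVert \sqrt{B} \le \frac{\lVert \nabla h \rVert^2 + B}{7}.
$$
In view of \eqref{EL} and \eqref{energy}, we arrive at
\begin{equation}\label{energy2}
\lVert \nabla h \rVert^2 + B \le 2dD.
\end{equation}

\emph{Step 4: Decay of $J$.} Let $d_1 = \lceil d/4 \rceil$. For $j < d_1$, we have $\omega_j \le 2^{-d/4}$. For $j \ge d_1$, we have $\lVert p_j \rVert^2 \le 16 \lVert \nabla p_j \rVert^2/d$ by \eqref{keyA}. Thus
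$$
\sum_{j < d} \omega_j \lVert p_j \rVert^2 \le \frac{16 B}{d} + 2^{-d/4} \lVert p \rVert^2.
$$
Likewise, by \eqref{EL} and by \eqref{Jackson} with $d_1$ in place of $d$,
$$
\lVert h \rVert^2 = \lVert h - \pi_{d_1 - 1} h \rVert^2 + \sum_{j < d_1} \omega_j^2 \lVert p_j \rVert^2 \le \frac{C}{d} \lVert \nabla h \rVert^2 + 2^{-d/4} \lVert p \rVert^2.
$$
Since $\min(h_+, h_-) \le \log 2$, we have $h_+ h_- \le h_+ + h_-$. Hence \eqref{phi} gives
$$
\E\, \Phi_r(g - p) \le D + \tfrac12 \E (h_+^2 + h_-^2) \le 2D + \tfrac12 \lVert h \rVert^2.
$$
Combining these three bounds with \eqref{pbound} and \eqref{energy2}, we obtain
\begin{equation}\label{ODE}
J(r) \le C_1 D + \delta, \qquad \delta = C d^2\, 2^{-d/4}.
\end{equation}
By \eqref{phi}, $D^2 \le 2\, \E (h_+^2 + h_-^2) \le 4 J(r)$. As $\delta$ is bounded, \eqref{ODE} implies $J(0) \le C_2$. Integrating the differential inequality $J \le -C_1 J' + \delta$ now yields
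$$
J(r) \le C_2\, e^{-r/C_1} + \delta, \qquad 0 \le r \le d.
$$
Finally, $\Phi_r(x) \ge \varphi(0) \ge 1/2$ for $|x| \ge r$, so that
$$
\mu_N (|g - p| > r) \le 2 C_2\, e^{-r/C_1} + 2\delta.
$$
Take $r = C_3 t$, with $C_3$ so large that the first term is at most $e^{-t}/2$. If $c$ is small enough, the condition $1 \le t \le cd$ ensures that $r \le d$ and $2\delta \le e^{-t}/2$. The polynomial $p/\sqrt{d}$ then has the required property.
\end{proof}

\begin{proof}[Proof of Proposition \ref{optimal}]
Let $\xi$ have density $e^{-|x|}/2$. It has variance $2$ and Poincar\'e constant $4$, cf.\ \cite{B-L}. Let $T$ be the odd continuous function with slope $a$ on $[-R,R]$ and slope $\sigma/2$ elsewhere. For large $R$, there is some $a \in (0,1)$ such that $X = T(\xi)$ has variance $1$. As $T$ is $\sigma/2$-Lipschitz, $X$ satisfies \eqref{PI}.

For $0 < \alpha < 1/\eps$, the norm $\lVert e^{\alpha S} \rVert$ is finite, and it tends to infinity as $\alpha \uparrow 1/\eps$. The unit vectors $e_\alpha(x) = e^{\alpha x}/\lVert e^{\alpha S} \rVert$ thus tend to zero pointwise, and hence weakly in $L^2(\mu_N)$. We can therefore select $k+1$ of them whose Gram matrix is arbitrarily close to the identity. Since $e_\alpha' = \alpha e_\alpha$, testing with their span gives $\lambda_k(\mu_N) \le \eps^{-2}$. The second assertion follows by taking $k \ge \dim \cP_{d-1}$ and arguing as in the proof of Theorem \ref{spectrum}.
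\end{proof}

\section{Applications}

By the recently proved Kannan--Lov\'asz--Simonovits conjecture, every isotropic log-concave measure satisfies \eqref{PI} with an absolute constant; see P.~Bizeul, B.~Klartag and J.~Lehec \cite{B-K-L}, Theorem 1.1. Using this result, which is needed only here, we obtain bounds which are uniform over the whole class.

\begin{corollary}
If $\mu$ is isotropic and log-concave, Theorems \ref{tails}--\ref{spectrum} hold with $\sigma$ replaced by an absolute constant, and $\mu_N$ satisfies a Poincar\'e inequality with constant $1 + C/N$.
\end{corollary}

As \eqref{Jackson} involves only the $L^2$-norm of the gradient, it also yields expansions for indicator functions. The following bound is an analogue of the approximation in terms of Gaussian surface area due to A.~Klivans, R.~O'Donnell and R.~Servedio \cite{K-O-S}. Here, $A^r$ denotes the open $r$-neighborhood of a set $A$.

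\begin{proposition}
Let $\mu$ be isotropic and satisfy \eqref{PI}, and put $r = d^{-1/2} + \sigma N^{-1/2}$. Then, for every Borel set $A \subset \R^n$,
$$
\inf_{p \in \cP_{d-1}} \int (\mathbf{1}_A - p)^2 \, d\mu_N \le C\, \mu_N (A^r \setminus A).
$$
\end{proposition}

\begin{proof}
There is a $(2/r)$-Lipschitz function with values in $[0,1]$ which equals $1$ on $A^{r/4}$ and vanishes outside $A^{3r/4}$. Let $f$ be its mollification at scale $r/8$. Both $f - \mathbf{1}_A$ and $\nabla f$ vanish outside $A^r \setminus A$, and they are bounded by $1$ and $2/r$, respectively. Now apply \eqref{Jackson} to $f$.
\end{proof}

Next, consider a smooth function $f$ which is centered together with its partial derivatives up to order $d-1$, as in \cite{G-S}, Theorem 1.2. Iterating \eqref{PI} bounds the $L^2$-norm of $f$ by $\sigma^d$ times that of the tensor $f^{(d)}$. For sums, this factor may be replaced by one which tends to the Gaussian constant $1/\sqrt{d!}$.

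\begin{proposition}
Let $\mu$ be isotropic and satisfy \eqref{PI}. If $f \in \cA$ and $\int f^{(j)} \, d\mu_N = 0$ for $j = 0, \ldots, d-1$, then
$$
\lVert f \rVert_{L^2(\mu_N)} \le \sum_{m=0}^d \binom{d}{m} \frac{1}{\sqrt{m!}} \Big( \frac{\sigma}{\sqrt{N}} \Big)^{d-m} \, \lVert f^{(d)} \rVert_{L^2(\mu_N)}.
$$
\end{proposition}

\begin{proof}
Let $a^{(j)} \in \ell^2$ be the sequence $(a_k)$ associated with $f^{(j)}$, extended by zero for $k > N$. Define the weighted shift $T$ by $(Tx)_0 = 0$ and $(Tx)_k = x_{k-1}/\sqrt{k}$. For $j < d$ we have $a_0^{(j)} = 0$, so \eqref{upper} gives $a^{(j)} \le (T + \eps)\, a^{(j+1)}$ entrywise. HHence $a^{(0)} \le (T + \eps)^d a^{(d)}$, and it remains to note that $T^m$ has operator norm $1/\sqrt{m!}$.
\end{proof}

Finally, let $n = m(m+1)/2$, and let $\Xi$ be the symmetric $m \times m$ matrix whose entries on and above the diagonal are the coordinates of $S/\sqrt{m}$. These entries may be dependent. If $\psi \colon \R \to \R$ is $1$-Lipschitz, the Hoffman--Wielandt inequality shows that the linear eigenvalue statistic $\operatorname{Tr} \psi(\Xi)$ is a $\sqrt{2}$-Lipschitz function of $S$. By Theorem \ref{tails}, for all $d$ and $t \ge 1$ there is a polynomial $p$ of degree less than $d$ in the matrix entries such that
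$$
\mathbb{P} \Big( |\operatorname{Tr} \psi(\Xi) - p(\Xi)| > Ct \Big( \frac{1}{\sqrt{d}} + \frac{\sigma}{\sqrt{N}} \Big) \Big) \le e^{-t},
$$
uniformly in $m$. This complements \cite{G-S}, Proposition 3.2, where the entries are independent, $\psi''$ is bounded, and the remainder becomes small as the size of the matrix grows.

\begin{thebibliography}{CE-F-M}

\bibitem[A-W]{A-W} Adamczak, R., Wolff, P.:
\textit{Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order}.
Probab. Theory Related Fields 162 (2015), 531--586.

\bibitem[B-K]{B-K} Bizeul, P., Klartag, B.:
\textit{Polynomial approximation in $L^2$ of the double exponential via complex analysis}.
Preprint, 2025.

\bibitem[B-K-L]{B-K-L} Bizeul, P., Klartag, B., Lehec, J.:
\textit{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}.
Preprint, arXiv:2610.05474.

\bibitem[B-G-S]{B-G-S} Bobkov, S.\,G., G\"otze, F., Sambale, H.:
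\textit{Higher order concentration of measure}.
Commun. Contemp. Math. 21(3) (2019), 1850043.

\bibitem[B-L]{B-L} Bobkov, S.\,G., Ledoux, M.:
\textit{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}.
Probab. Theory Related Fields 107 (1997), 383--400.

\bibitem[C-T]{C-T} Combes, J.\,M., Thomas, L.:
\textit{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}.
Comm. Math. Phys. 34 (1973), 251--270.

\bibitem[CE-F-M]{CE-F-M} Cordero-Erausquin, D., Fradelizi, M., Maurey, B.:
\textit{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}.
J. Funct. Anal. 214 (2004), 410--427.

\bibitem[C]{C} Courtade, T.\,A.:
\textit{Bounds on the Poincar\'e constant for convolution measures}.
Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020), 566--579.

\bibitem[C-F-P]{C-F-P} Courtade, T.\,A., Fathi, M., Pananjady, A.:
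\textit{Existence of Stein kernels under a spectral gap, and discrepancy bounds}.
Ann. Inst. Henri Poincar\'e Probab. Stat. 55 (2019), 777--790.

\bibitem[D-K-S]{D-K-S} Dembo, A., Kagan, A., Shepp, L.\,A.:
\textit{Remarks on the maximum correlation coefficient}.
Bernoulli 7 (2001), 343--350.

\bibitem[F]{F} Fathi, M.:
\textit{Higher-order Stein kernels for Gaussian approximation}.
arXiv:1812.02703.

\bibitem[G-S]{G-S} G\"otze, F., Sambale, H.:
\textit{Higher order concentration in presence of Poincar\'e-type inequalities}.
High Dimensional Probability VIII, Progress in Probability 74, Birkh\"auser, 2019.

\bibitem[G-M]{G-M} Gromov, M., Milman, V.\,D.:
\textit{A topological application of the isoperimetric inequality}.
Amer. J. Math. 105 (1983), 843--854.

\bibitem[J]{J} Johnson, O.:
\textit{Convergence of the Poincar\'e constant}.
Theory Probab. Appl. 48 (2004), 535--541.

\bibitem[J-B]{J-B} Johnson, O., Barron, A.:
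\textit{Fisher information inequalities and the central limit theorem}.
Probab. Theory Related Fields 129 (2004), 391--409.

\bibitem[K-O-S]{K-O-S} Klivans, A., O'Donnell, R., Servedio, R.:
\textit{Learning geometric concepts via Gaussian surface area}.
Proc. 49th IEEE Symposium on Foundations of Computer Science (2008), 541--550.

\bibitem[PA]{PA}
\textit{Gaussian-rate polynomial approximation for strongly log-concave measures}.
Preprint, arXiv:2612.44755.

\end{thebibliography}
\end{document}
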